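# Worst-Case Order Barriers for Time Discretization in Finite-State Mean Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A numerical method for a continuous-time mean field game (MFG) with finitely many states and actions has to resolve a policy in time. We determine the best worst-case exponent at which exploitability can decay with this resolution. For Lipschitz data, a uniform grid with $n$ steps carries a policy of exploitability $O(n^{-1})$. The bound improves to $O(n^{-2})$ for separable games, in which the mean field enters only through an action-independent reward term. Neither exponent can be raised. For each $\delta\in(0,1]$, we construct a game in which every policy of total variation at most $n$ has exploitability $\Omega(n^{-1-\delta})$, and a separable game with the bound $\Omega(n^{-2-\delta})$. These games have two actions, $O(1/\delta)$ states and rewards affine in the mean field. Thus, for piecewise polynomial policies or action values, adaptive steps and high degrees do not improve the worst-case order. Entropy-regularized equilibria attain both exponents in the trade-off between exploitability and variation.

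## I. Introduction

Mean field games (MFGs) [1], [2] describe equilibria of large populations through one representative agent. When agents follow continuous-time Markov chains [3], equilibria solve a forward-backward system of ordinary differential equations. Eich, Fabian, Cui and Koeppl [4] approximate the Nash equilibria (NE) of such games by entropy-regularized equilibria (RE), following the discrete-time approach of [5]. One of their reasons for working in continuous time is that it permits adaptive step sizes, and their experiments use a fourth-order integrator. Later work gives contraction conditions under discounting [6] and primal-dual iterations [7]. We ask how much adaptivity and high order can gain as the target exploitability tends to zero.

Without a mean field, they gain a great deal. A time-homogeneous finite Markov decision process with finite horizon has an optimal policy with finitely many switches [8]. The same holds for turn-based zero-sum reachability games [9], for which there are schemes of arbitrarily high order [10]. In optimal control, infinitely many switches can occur, as in Fuller's problem [11]. Caponigro et al. [12] study the resulting trade-off between cost and total variation, and we adopt their measure of complexity. As they note, truncating Fuller's control gives an error exponentially small in the number of switches. Infinitely many switches in an exact solution therefore do not yield a polynomial lower bound.

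For mean field problems, time discretization bounds are known for particular schemes under convexity or monotonicity [13], [14]. The cost of freezing a single agent's action between grid points is studied in [15], and [16] proves PPAD-completeness for discrete-time MFGs of growing size. We know of no earlier lower bound on time resolution that covers all approximate equilibria of a fixed finite-state MFG. Our contributions are the following.

- For Lipschitz data, we show that uniform grids and RE achieve order one in general and order two in separable games.
- For every $\delta\in(0,1]$, we construct affine games in which policies of total variation $n$ cannot achieve an order above $1+\delta$, or above $2+\delta$ in the separable case. With polynomial rewards, $O(\log(2/\delta))$ states suffice.
- We deduce the same barriers for piecewise polynomial policies and action values, with arbitrary meshes, degrees and temperatures.

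## II. Finite-State MFGs and Their Time Resolution

This section recalls the model of [4] and defines the quantities to be bounded.

*Notation: $\mathcal P(\mathcal X)$ is the simplex over $\mathcal X$. We write $|\cdot|$ for the Euclidean norm or the length of an interval, and $y^{(m)}$ for the $m$-th time derivative. Constants $c,C>0$ may depend on the game and change between lines.*

### A. Mean Field Game

A game consists of finite state and action sets $\mathcal X,\mathcal U$, a horizon $T$, an initial law $\mu_0$, jump rates $\Lambda(x,x',u,\nu)$, running rewards $r(x,u,\nu)$ and terminal rewards $q(x)$. Here $\nu\in\mathcal P(\mathcal X)$ is the current mean field, and the rows of $\Lambda$ sum to zero. A policy $\pi_t(u\mid x)$, measurable in $t$, induces the mean field $\mu=\Gamma_{\mathcal M}(\pi)$ through
$$
\dot\mu_t(x)=\sum_{x',u}\Lambda(x',x,u,\mu_t)\,\mu_t(x')\,\pi_t(u\mid x'). \tag{1}
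$$

**Assumption 1.** $\Lambda$ and $r$ are Lipschitz in $\nu$.

**Definition 1.** A game is *separable* if $\Lambda$ does not depend on $\nu$ and $r(x,u,\nu)=r_0(x,u)+f(x,\nu)$.

The left-right example of [4] is separable, while its epidemic example is not.

### B. Equilibria

*a) Nash equilibria:* Given $\mu$, the optimal value solves $V_T=q$ and
$$
-\dot V_t(x)=\max_u Q_t(x,u),\qquad Q_t(x,u)=r(x,u,\mu_t)+\sum_{x'}\Lambda(x,x',u,\mu_t)V_t(x'). \tag{2}
$$
The exploitability $\Delta J(\pi)$ is the largest expected gain of one agent who deviates while all others play $\pi$. Differentiating $\sum_x\mu_t(x)V_t(x)$ with $\mu=\Gamma_{\mathcal M}(\pi)$ gives the standard identity
$$
\Delta J(\pi)=\int_0^T\sum_{x,u}\mu_t(x)\pi_t(u\mid x)\Big[\max_{u'}Q_t(x,u')-Q_t(x,u)\Big]\mathrm dt. \tag{3}
$$
A NE is a policy with $\Delta J(\pi)=0$.

*b) Regularized equilibria:* For a temperature $\alpha>0$, replace the maximum in (2) by $\alpha\log\sum_u\exp(Q_t(x,u)/\alpha)$. A RE is a policy $\pi^\alpha$ with $\pi^\alpha_t(u\mid x)\propto\exp(Q_t(x,u)/\alpha)$, where $Q$ is computed from $\Gamma_{\mathcal M}(\pi^\alpha)$. Against its own mean field, it maximizes reward plus $\alpha$ times the accumulated entropy. Under Assumption 1, a RE exists for every $\alpha>0$ [4, Thm. 1].

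### C. Time Resolution

Let $\operatorname{Var}(\pi;I)$ be the total variation of $t\mapsto\pi_t(u\mid x)$ on $I$, summed over $x$ and $u$. We omit $I$ when $I=[0,T]$.

**Definition 2.** Let $\varepsilon_{\rm grid}(n)$ be the infimum of $\Delta J$ over policies that are constant in time on each of $n$ equal subintervals. Let $\varepsilon_{\rm var}(n)$ be the infimum over all policies with $\operatorname{Var}(\pi)\le n$.

Clearly $\varepsilon_{\rm var}(2|\mathcal X|n)\le\varepsilon_{\rm grid}(n)$. We bound the larger quantity from above and the smaller one from below.

## III. The Optimal Order of Approximation

We first state what simple approximations achieve, and then show that their exponents are optimal. The proofs are in Appendix A.

*a) Upper bounds:*

**Theorem 1.** *Let Assumption 1 hold. Put $m=2$ if the game is separable and $m=1$ otherwise. There is a constant $C$, depending only on the game, such that:*

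1. *$\varepsilon_{\rm grid}(n)\le Cn^{-m}$ for all integers $n\ge1$.*
2. *Every RE with $0<\alpha\le1$ satisfies $\Delta J(\pi^\alpha)\le\alpha T\log|\mathcal U|$ and $\operatorname{Var}(\pi^\alpha)\le C\alpha^{-1/m}$.*

*b) Lower bounds:* Assumption 1 would allow oscillations to be written directly into the reward. Our main result needs only affine data, so the oscillations come from the interaction between agents.

**Theorem 2.** *Let $m\in\{1,2\}$ and $\delta\in(0,1]$. There are a game and a constant $c>0$ such that*
$$
\varepsilon_{\rm var}(n)\ge c\,n^{-m-\delta}\qquad\text{for all real }n\ge1.
$$
*The game has two actions, rates independent of the mean field and zero terminal reward. Each agent jumps at most once. For $m=2$, the reward does not depend on the action, so the game is separable. The game can be chosen with $O(1/\delta)$ states and rewards affine in $\nu$, or with $O(\log(2/\delta))$ states and rewards polynomial in $\nu$.*

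*c) Consequences for solvers:* A *discretization of size $n$* is a partition of $[0,T]$ into intervals, with a polynomial degree for each interval, such that the sum of (degree $+1$) over the intervals is $n$. Both the partition and the degrees may be chosen with full knowledge of the game.

**Corollary 1.** *In the games of Theorem 2, the following hold for some $c>0$.*

1. *Suppose $\pi$ is piecewise polynomial on a discretization of size $n$, or is the softmax, at any temperature, of action values of that form. Then $\Delta J(\pi)\ge cn^{-m-\delta}$.*
2. *For small $\alpha$, every RE has $\operatorname{Var}(\pi^\alpha)\ge c\alpha^{-1/(m+\delta)}$. Every NE has infinite variation.*

Hence the largest order that can be guaranteed for all games satisfying Assumption 1 is exactly one, and for the separable ones it is exactly two. Since Theorem 2 covers every policy, replacing entropy by another regularizer cannot improve these exponents.

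## IV. Examples

The games of Theorem 2 contain a chain of oscillators with shorter and shorter periods. One oscillator would not suffice, because an approximate equilibrium can bring it to rest by playing badly for about one period. We therefore let each oscillator restart the next one repeatedly, so that silencing the faster one has to be paid for again and again. The building blocks are relay systems in the sense of Filippov [17]. Nested accumulations of switching times also appear in the regularity theory of optimal controls [18].

*a) One oscillator:* Let $\operatorname{sgn}$ be set-valued, with $\operatorname{sgn}(0)=[-1,1]$, and put $S_b(x)=\frac12(\operatorname{sgn}(x-b)+\operatorname{sgn}(x+b))$. For $m=1$ and $m=2$, respectively, define on $\mathbb R^2$
$$
F(z)=\begin{pmatrix}\operatorname{sgn}z_2-2S_2(z_1)\\-\operatorname{sgn}z_1-2S_2(z_2)\end{pmatrix},\qquad
F(z)=\begin{pmatrix}-\operatorname{sgn}z_1+2S_1(z_2)+4S_2(z_1)\\-\operatorname{sgn}z_2-2S_1(z_1)+4S_2(z_2)\end{pmatrix}.
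$$
With a constant $W\ge0$, an input $g$, and $S_3$ acting coordinatewise, the oscillator is
$$
z^{(m)}\in F(z)+(-1)^mWS_3(z)+(g,0). \tag{4}
$$
Its energy is $E(z)=|z_1|+|z_2|+(m-1)|\dot z|^2/2$. The terms $S_b$ limit the amplitude without creating further rest points. For $m=2$ they push outward, so that a trajectory which strays too far cannot meet boundary conditions at both ends of the horizon.

The next oscillator receives the input $G(\varphi(z))$, where
$$
\varphi(z)=z_1+2z_2,\qquad G(x)=2+2\sum_{l=-6B}^{6B}(-1)^l\operatorname{sgn}(x-l/B).
$$
The function $G$ alternates between $0$ and $4$ at the multiples of $1/B$ in $[-6,6]$. The integer $B$, which depends only on $m$, and the constant $W$ are fixed after Lemma 1.

*b) The chain:* Let $K=\lceil10/\delta\rceil+1$. Define $\kappa_0=0$ and $K-\kappa_i=\lfloor2(K-\kappa_{i-1})/3\rfloor$, stopping at the first index $d$ with $\kappa_d=K$. Then $d=O(\log K)$, $\kappa_1\ge2$, and
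$$
1\le\kappa_i-\kappa_{i-1}\le(K-\kappa_i)/2+1. \tag{5}
$$
Put $T=\log2$, $w(t)=2e^{-t}\in[1,2]$, $\rho=w-1$ and $A_i=\rho^{m\kappa_i}$. Each amplitude $A_i$ decreases from $1$ to $0$. For $i=1,\dots,d$, consider
$$
y_i^{(m)}=w\big[F(y_i/A_i)+(-1)^mWS_3(y_i/A_i)+(g_i,0)\big], \tag{6}
$$
where $g_1=0$ and $g_i=G(\varphi(y_{i-1})/A_{i-1})$ for $i\ge2$. The boundary conditions are $y_1^{(m-1)}(0)=(1,0)$ and $y_i^{(m-1)}(0)=0$ for $i\ge2$. If $m=2$, we also require $y_i(T)=0$ for all $i$.

Each sign term in (6), including those in $g_i$, has the form $\operatorname{sgn}\ell_j$. Its *argument* $\ell_j$ is $y_{ik}-bA_i$ or $\varphi(y_{i-1})-bA_{i-1}$ for some constant $b$. **From now on, each such term is replaced by its own control $v_j(t)\in[-1,1]$.** Any measurable controls then determine all $g_i$, $y_i$ and $\ell_j$. Their deviation from the sign rule is measured by
$$
R(t)=\sum_j\big(|\ell_j|-v_j\ell_j\big),\qquad\text{so that}\quad|v_j-\operatorname{sgn}\ell_j|\le R/|\ell_j|\ \text{ if }\ell_j\ne0. \tag{7}
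$$

*c) The game:* Appendix B assigns each control to a group of agents, so that $v_j(t)$ is a linear function of $\pi_t$ and every policy satisfies
$$
\Delta J(\pi)\ge c\int_0^TR\,\mathrm dt. \tag{8}
$$
Theorem 2 then follows from the next statement.

**Proposition 1.** *There are $c_0,\eta_0>0$ such that, for $0<\eta\le\eta_0$, every policy with $\int_0^TR\,\mathrm dt\le\eta^{mK+2m+4}$ has $\operatorname{Var}(\pi)\ge c_0\eta^{1-K}$.*

## V. Conclusion and Discussion

For finite-state MFGs with Lipschitz data, the optimal worst-case order of time discretization is one, and it is two for separable games. Piecewise constant policies on a uniform grid already attain these orders.

The barrier concerns exploitability in the unregularized game. It does not prevent high-order convergence to a RE at fixed temperature, and it makes no claim about generic or monotone games. It also leaves room for implicit representations that encode many oscillations with few parameters. The grid policy in Theorem 1 comes from a fixed-point argument, and we do not bound the cost of finding it.

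Our examples grow as $\delta\to0$. It remains open whether each fixed game with polynomial data admits an order strictly above $m$ in $\varepsilon_{\rm var}$. By Theorem 2, any such gain must be exponentially small in the number of states in the worst case.

## Appendix

### A. Proofs

*Proof of Theorem 1:* By Gronwall's inequality, $V$ is bounded uniformly over policies. Hence $\mu$, $V$ and $Q$ are uniformly Lipschitz in $t$, and by (2) so is $\dot V$. The same holds uniformly for $\alpha\le1$, because the soft maximum is $1$-Lipschitz in the supremum norm and lies within $\alpha\log|\mathcal U|$ of the maximum.

Each difference $D(t)=Q_t(x,u')-Q_t(x,u)$ is therefore uniformly Lipschitz. In a separable game, $D$ is a fixed affine function of $V_t$, so $\dot D$ is uniformly Lipschitz as well.

For part 1, let $h=T/n$ and $t_k=kh$. Grid policies form a compact convex set, on which $Q_{t_k}$ is continuous. Kakutani's theorem gives a grid policy that, on each $[t_k,t_{k+1})$, uses only maximizers of its own $Q_{t_k}(x,\cdot)$. By (3), it suffices to bound, for each difference $D$,
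$$
\sum_{k:\,D(t_k)\le0}\ \int_{t_k}^{t_{k+1}}\max(D,0)\,\mathrm dt.
$$
Each term is at most $Ch^2$, which settles $m=1$.

For $m=2$, choose a zero of $D$ in each half-open interval whose term is nonzero, and list these zeros as $s_1<\dots<s_N$. For $l<N$, Rolle's theorem gives a zero of $\dot D$ in $(s_l,s_{l+1})$. The $l$-th term is thus at most $Ch^2(s_{l+1}-s_l+h)$. Including the last term, the sum is at most $Ch^2(2T+1)$.

For part 2, the exploitability bound holds because entropy lies in $[0,\log|\mathcal U|]$. Fix $x$ and an action $u_0$. Let $p=\pi^\alpha_t(\cdot\mid x)$, and now let $D$ be the vector $Q_t(x,\cdot)-Q_t(x,u_0)$. Then $\alpha\dot p=H\dot D$, where $H=\operatorname{diag}(p)-pp^\top$ has eigenvalues in $[0,1]$. This gives $|\dot p|\le C/\alpha$ and $\alpha|\dot p|^2\le\dot p\cdot\dot D$. In the separable case,
$$
\alpha\int_0^T|\dot p|^2\,\mathrm dt\le\big[p\cdot\dot D\big]_0^T-\int_0^Tp\cdot\ddot D\,\mathrm dt\le C,
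$$
and the Cauchy–Schwarz inequality finishes the proof. $\square$

The proof of Proposition 1 uses four lemmas. The first concerns exact solutions of (4). A *cell* is a connected component of $(-2,2)^2$ with the discontinuity lines of $F$ removed. On each cell, $F$ is constant and $\varphi(F)$ is an odd integer.

**Lemma 1.** *Let $W\ge0$, and let $Z$ be the set of bounded solutions of (4) on $\mathbb R$ with $g=0$.*

1. *Every $z\in Z$ takes values in $[-2,2]^2$. The set $Z$ is independent of $W$ and compact in $C^{m-1}_{\rm loc}$. Its only constant element is $0$.*
2. *Every nonzero $z\in Z$ has a crossing interval. This is a nondegenerate compact interval on which $\varphi(z)$ is $C^1$ with nonvanishing derivative and, if $m=1$, $z$ stays in one cell.*
3. *Every bounded solution of (4) on $(-\infty,0]$ with $g=4$ has $E(z)(0)\ge1$.*

*Proof:* Part 1. Where $z_k>2$, we have $(-1)^mz_k^{(m)}\ge1$, so $z_k$ is unbounded in at least one time direction. The case $z_k<-2$ is symmetric. Thus the term with $W$ vanishes along $Z$. Compactness follows from the Arzelà–Ascoli theorem. Indeed, for $|v|\le1$, the relation $v\in\operatorname{sgn}\ell$ means $v\ell=|\ell|$, which is preserved when $\ell$ converges uniformly and $v$ converges weak-$*$.

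Both fields commute with rotation by $90^\circ$. To exclude a nonzero rest point, we may therefore assume $z_1>0$ and $z_2\ge0$. For $m=1$, we then have $F_2\le-1$. For $m=2$, there are three cases:

- If $z_2\ge2$, then $F_1\ge1$.
- If $0<z_2<2$, then $F_2\le-1$.
- If $z_2=0$, then $0\in F_1$ forces $z_1=2$, where $F_2\le-1$.

Part 2. By part 1, $z$ is not constant. Let $m=2$. If $\varphi(z)$ were constant, $z$ would move along a line parallel to neither axis and would spend an interval in a cell. There the second derivative of $\varphi(z)$ is odd, a contradiction. So the $C^1$ function $\varphi(z)$ has nonzero derivative somewhere.

For $m=1$, it suffices to show that $z$ enters a cell. Otherwise it spends an interval in the relative interior of a cell edge. This edge cannot lie on an axis, where the normal velocity is $\pm1$. By symmetry, we may assume it lies on $z_1=2$. Remaining there requires $z_2>0$, and then $\dot z_2=-1$. Thus $z$ reaches $(2,0)$. Immediately afterwards, $z_2<0$ and $\dot z_1\le-1$, so $z$ enters a cell.

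Part 3. For $m=1$, we have $\dot z_1\ge3$ wherever $z_1<2$. Boundedness in the past forces $z_1(0)\ge2$. For $m=2$, we have $\ddot z_1\ge1$ wherever $z_1>-2$. If $E(z)(0)<1$, then, going backward for as long as $z_1>-2$,
$$
z_1(\tau)\ge z_1(0)+\dot z_1(0)\tau+\tau^2/2>-1.
$$
This bound therefore holds for all $\tau\le0$, and $z_1$ is unbounded. $\square$

*Choice of $B$ and $W$.* The set $Z_*=\{z\in Z:E(z)(0)\ge1/4\}$ is compact. A crossing interval of $z$ is also one for all nearby elements of $Z$, and the length of its image under $\varphi(z)$ varies continuously. Hence there is an integer $B$, depending only on $m$, such that every $z\in Z_*$ has a crossing interval whose image is longer than $2/B$. The interior of this image contains two consecutive multiples of $1/B$. At one of them, $G(\varphi(z))$ drops from $4$ to $0$ as time increases.

Let $M$ bound $|F_k|+|g_i|$ over all values of the controls, and set
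$$
W=M+2+3\max_i\|A_i^{(m)}\|_\infty.
$$

*Scales and good times.* From here on, $\pi$ satisfies the hypothesis of Proposition 1 and may depend on $\eta$. The symbols $O$, $o$ and $\asymp$ refer to $\eta\to0$. Put
$$
h_i=\eta^{\kappa_i},\qquad\sigma_i=\eta h_i/h_{i-1}\le\eta^2,\qquad\lambda=\eta^{mK+2m+2}.
$$
By (5), $(m+1)(\kappa_i-\kappa_{i-1})\le m(K-\kappa_i)+m+1$. Comparing exponents gives, for $1\le i\le d$,
$$
\lambda h_{i-1}\le\eta\,\sigma_i^mh_i^{m+1}\le\eta^3h_i^{m+1}. \tag{9}
$$

Extend $R$ by zero, and call $t$ *good* if $\int_{t-L}^{t+L}R\le\lambda L$ for all $L>0$. The Hardy–Littlewood inequality [19, Thm. 7.4] says that the centered maximal function of $R$ exceeds $s$ on a set of measure at most $3\|R\|_1/s$. Since $\|R\|_1\le\eta^2\lambda$, the times that are not good have measure at most $6\eta^2$.

**Lemma 2 (Rescaling).** *Along a sequence $\eta\to0$, let $t$ lie within $O(h_{i-1})$ of a good time and satisfy $\rho(t)\asymp\eta$. Put $a=\rho(t)^{\kappa_i}$, and suppose $g_i(t+a\tau)\to g(\tau)$ in $L^1_{\rm loc}$. Then a subsequence of $\tau\mapsto y_i(t+a\tau)/a^m$ converges in $C^{m-1}_{\rm loc}$ to a bounded solution of (4) on $\mathbb R$.*

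*Proof:* We first show that $|y_{ik}(t_0)|\le4A_i(t_0)$ for small $\eta$, uniformly over $t_0=t+O(h_i)$. Put $A=A_i(t_0)\asymp h_i^m$ and $x=\pm y_{ik}-3A_i$, and suppose $x(t_0)>A$.

Wherever $x\ge A/2$, both arguments of the corresponding term $S_3$ have sign $\pm$ and modulus at least $A/2$. By (7) and the choice of $W$,
$$
(-1)^mx^{(m)}\ge2-4WR/A.
$$
On an interval of length $L$ with endpoint $t_0$, the integral of $4WR/A$ is at most $4W\lambda(L+Ch_{i-1})/A$. By (9), this is at most $L+\omega$, with $\omega=o(h_i)$ independent of $L$. The following bounds therefore persist up to the relevant end of $[0,T]$.

- If $m=1$, then $x(t_0-L)\ge A+L-\omega>A/2$. This contradicts $x(0)\le-2$.
- If $m=2$ and $\dot x(t_0)\ge0$, then $\dot x(t_0+L)\ge L-\omega$ and $x(t_0+L)\ge A-\omega^2/2>A/2$. This contradicts $x(T)=0$.
- If $m=2$ and $\dot x(t_0)<0$, the same argument in backward time gives $\dot x(0)\le\omega$. This contradicts $\dot x(0)\ge-1-3\dot A_i(0)>1$.

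Since $a=O(\eta^2)$ and $T-t\asymp\eta$, the rescaled domains exhaust $\mathbb R$. Also, $w\to1$ and $A_i/a^m\to1$ locally uniformly in $\tau$. The rescaled functions and their $m$-th derivatives are locally bounded. Along a subsequence, they converge in $C^{m-1}_{\rm loc}$ to some $z$ with $|z_k|\le4$, and the controls converge weak-$*$.

On any window of length $O(a)$ around $t$, (9) gives $a^{-m-1}\int R=O(\eta^3)$. So the limiting controls in $F$ and $S_3$ obey the sign rule almost everywhere, and $z$ solves (4). $\square$

Define the energy of oscillator $i$ by $E_i=|y_{i1}|+|y_{i2}|+(m-1)|\dot y_i|^2/(2w)$.

**Lemma 3 (Energy persists).** *Let $I=[t_1,t_2]\subseteq[0,T]$ satisfy*
$$
\rho(t_2)\asymp\eta,\quad|I|=O(h_{i-1}),\quad\int_IR=O(\lambda h_{i-1}),\quad\int_I|g_i|=O(\eta h_i).
$$
*If $\eta$ is small in terms of the implied constants and $E_i(t_1)\ge A_i(t_2)/2$, then $E_i(t_2)\ge A_i(t_2)/4$.*

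*Proof:* Suppose not. Define $a\asymp h_i$ by $a^m=A_i(t_2)/2$, and put $\theta=(\sigma_ia)^m$. After shrinking $I$, the energy goes from $a^m$ to $a^m/2$ and stays between these values. In this proof, $y=(y_1,y_2)$ denotes oscillator $i$.

Since $A_i$ decreases, all arguments $y_k-bA_i$ with $b\ne0$ have modulus at least $a^m$ on $I$. Let $v_k$ be the control replacing $\operatorname{sgn}y_k$. By (7),
$$
\dot y=w(v_2,-v_1)+\xi\quad(m=1),\qquad\ddot y=-w(v_1,v_2)+\xi\quad(m=2),
$$
where $|\xi|\le C(R/a^m+|g_i|)$. Taking $\operatorname{sgn}0=0$ here, put
$$
\zeta_k=|v_k-\operatorname{sgn}y_k|\le R/\theta+2\cdot\mathbf 1_{\{|y_k|<\theta\}}.
$$

Let $m=1$. Then $\dot E_i\ge-C(\zeta_1+\zeta_2+|\xi|)$ almost everywhere. Split $I$ into at most $1+C|I|/a$ pieces on which $y$ moves by at most $a/8$. If a piece meets $\{|y_1|<\theta\}$, then $|y_2|\ge a/4$ throughout it, since $\theta\le a/8$. On that piece,
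$$
\dot y_1=\pm w+O(R/a+|g_i|)
$$
with a fixed sign. The time it spends in $\{|y_1|<\theta\}$ is thus at most $2\theta+C\int(R/a+|g_i|)$, with the integral taken over the piece. The same holds for $y_2$.

Let $m=2$. Since $\dot w=-w$ and $|\dot y|\le2a$, differentiation gives
$$
\dot E_i\ge-\sum_k|\dot y_k|\zeta_k-2a|\xi|.
$$
Split $I$ into at most $1+|I|/\sqrt\theta$ pieces of length at most $\sqrt\theta$. On each piece, either $y_k$ is monotone, or $\dot y_k$ has a zero and so $|\dot y_k|\le C\sqrt\theta$. In both cases, the integral of $|\dot y_k|\mathbf 1_{\{|y_k|<\theta\}}$ over the piece is at most $C\theta$.

For either $m$, integrating $\dot E_i$ and dividing by $a^m$ now yields
$$
\frac12\le C\left[\frac{\int_IR}{\sigma_i^ma^{m+1}}+\frac1a\int_I|g_i|+\sigma_i\Big(1+\frac{|I|}a\Big)\right].
$$
By (9) and the hypotheses, the right side is $O(\eta)$, a contradiction. $\square$

Say that oscillator $i$ *runs at $t$* if
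$$
E_i(t)\ge A_i(t)/4\quad\text{and}\quad|g_i(s)|\le R(s)/h_i^m\ \text{ whenever }|s-t|\le h_i/\sqrt\eta.
$$

**Lemma 4 (Restarting).** *There are $c,L>0$ such that the following holds for small $\eta$. Suppose $t$ is good, $\rho(t)\in[\eta/2,3\eta]$, and oscillator $i$ runs at $t$. Then $\pi$ has variation at least $c$ on $[t-Lh_i,t+Lh_i]$. If $i<d$, oscillator $i+1$ runs throughout a subinterval of length $ch_i$.*

*Proof:* If the lemma failed, there would be counterexamples with $\eta\to0$, $c\to0$ and $L\to\infty$. It therefore suffices to show that every sequence satisfying the hypotheses with $\eta\to0$ has a subsequence on which the conclusions hold with fixed constants. We may assume $i$ is fixed.

Put $a=\rho(t)^{\kappa_i}$. Since $t$ is good and $\lambda/h_i^m\to0$, Lemma 2 applies with $g=0$. Its limit $z$ lies in $Z_*$.

*Variation.* As $z$ is bounded and not constant, there is a bounded interval on which $z^{(m)}$ is not almost everywhere constant. The bracket in (6) is a fixed affine function of the current policy values. After rescaling, it converges weak-$*$ to $z^{(m)}$. Its variation on that interval must therefore have a positive lower limit. This proves the first claim.

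*A sharp change of input.* Let $i<d$. By the choice of $B$, there is a crossing interval $[\tau_0-\gamma,\tau_0+\gamma]$ on which $\varphi(z)$ meets exactly one multiple $b$ of $1/B$, at time $\tau_0$, and $G(\varphi(z))$ drops there from $4$ to $0$. Put
$$
I=t+a[\tau_0-\gamma,\tau_0+\gamma],\qquad\ell=\varphi(y_i)-bA_i.
$$
The function $\ell$ has a zero $t_*=t+a\tau_0+o(h_i)$. On $I$, all other arguments in $g_{i+1}$ have modulus at least $ch_i^m$, and $\dot A_i=O(h_i^m/\eta)=o(h_i^{m-1})$. By goodness and (9),
$$
\int_IR=O(\lambda h_i)=O(\eta^3h_{i+1}^{m+1}). \tag{10}
$$

If $m=2$, convergence in $C^1$ gives $|\dot\ell|\ge ch_i$ on $I$. If $m=1$, the limit stays in a compact subset of a cell and $|g_i|\le R/h_i$. Hence
$$
\dot\ell=w\varphi(F)+o(1)+O(R/h_i),
$$
where $\varphi(F)$ is a fixed odd integer. By (10), the last term has integral $o(\eta h_{i+1})$.

In both cases, for $s\in I$ with $|s-t_*|\ge\eta h_{i+1}$, we obtain $|\ell(s)|\ge c\eta h_{i+1}^m$, with the sign prescribed by the direction of crossing. Thus (7) and (10) give
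$$
\int_I\big|g_{i+1}(s)-4\cdot\mathbf 1_{\{s<t_*\}}\big|\,\mathrm ds\le C\eta h_{i+1}+\frac{C\int_IR}{\eta h_{i+1}^m}=O(\eta h_{i+1}). \tag{11}
$$

*The next oscillator.* By (11), Lemma 2 applies to oscillator $i+1$ at $t_*$, with $g=4\cdot\mathbf 1_{\{\tau<0\}}$. Part 3 of Lemma 1 gives $E_{i+1}(t_*)\ge A_{i+1}(t_*)/2$ along a subsequence. By (10), (11) and Lemma 3, we then have $E_{i+1}\ge A_{i+1}/4$ on the part of $I$ after $t_*$.

On $t+a[\tau_0+\gamma/4,\tau_0+\gamma]$, all arguments in $g_{i+1}$ have modulus at least $ch_i^m$, and their signs give $G=0$. There
$$
|g_{i+1}|\le CR/h_i^m\le R/h_{i+1}^m.
$$
Since $h_{i+1}/\sqrt\eta=o(h_i)$, oscillator $i+1$ runs on $t+a[\tau_0+\gamma/2,\tau_0+3\gamma/4]$. $\square$

*Proof of Proposition 1:* Let $\Omega_1=\{t:\eta\le\rho(t)\le2\eta\}$, an interval of length at least $\eta/2$. We have $E_1(0)\ge1/4$, $g_1=0$ and $\int_0^TR\le\lambda h_0$. By Lemma 3 with $t_1=0$, oscillator 1 runs on $\Omega_1$.

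Suppose oscillator $i$ runs on a set $\Omega_i$ of measure at least $c\eta$ that lies within $O(\eta^2)$ of $\Omega_1$. Removing the times that are not good leaves measure at least $c\eta/2$ for small $\eta$. The remaining set therefore contains at least $c'\eta/h_i$ points at mutual distances greater than $2Lh_i$.

Apply Lemma 4 at these points. The resulting windows are disjoint. If $i<d$, their subintervals form a set $\Omega_{i+1}$ with the same properties and a smaller constant. If $i=d$, summing the variations gives $\operatorname{Var}(\pi)\ge c_0\eta/h_d=c_0\eta^{1-K}$. $\square$

*Proof of Theorem 2:* Use the game of Appendix B. Given $n\ge1$, put $\eta=\min\{\eta_0,(c_0/(2n))^{1/(K-1)}\}$. If $\operatorname{Var}(\pi)\le n$, then Proposition 1 and (8) give
$$
\Delta J(\pi)\ge c\,\eta^{mK+2m+4}\ge c'n^{-m-(3m+4)/(K-1)}\ge c'n^{-m-\delta}.\qquad\square
$$

*Proof of Corollary 1:* With two actions, a softmax probability is a monotone function of the difference of the two action values. In either case of part 1, each $\pi_t(u\mid x)$ thus takes values in $[0,1]$ and is monotone on each of at most $n$ intervals. Hence $\operatorname{Var}(\pi)\le4|\mathcal X|n$, and Theorem 2 applies. Part 2 follows from Theorem 2, since a RE has $\Delta J\le\alpha T\log2$ and a NE has $\Delta J=0$. $\square$

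### B. System Descriptions

*1) States and rates:* Let $\mathcal U=\{-1,+1\}$ and $T=\log2$. For each control $j$, introduce a waiting state $o_j$ and absorbing states $j^+$ and $j^-$. Under action $\pm1$, an agent in $o_j$ jumps to $j^\pm$ at rate $1$.

Add clock states $\mathsf c_1,\dots,\mathsf c_{mK}$ and one further absorbing state. Under either action, an agent in $\mathsf c_k$ jumps to that state at rate $k$. The initial law is uniform on the waiting and clock states, with mass $p$ on each.

Set $v_j(t)=\pi_t(+1\mid o_j)-\pi_t(-1\mid o_j)$. Equation (1) gives
$$
\mu_t(o_j)=pe^{-t},\qquad\mu_t(\mathsf c_k)=pe^{-kt},\qquad\mu_t(j^+)-\mu_t(j^-)=\frac p2\int_0^twv_j\,\mathrm ds.
$$
Integrating (6) once shows that $y_i^{(m-1)}(t)$ is an affine function of $\mu_t$. So is $A_i^{(m-1)}(t)$, which is a polynomial of degree at most $mK$ in $e^{-t}$. Hence there are affine functions $\Phi_j$, independent of the policy, with
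$$
\ell_j^{(m-1)}(t)=\Phi_j(\mu_t).
$$

There are $O(Bd)=O(\log K)$ controls, and therefore $O(K)$ states. If we omit the clock states and use $e^{-t}=\mu_t(o_1)/p$ instead, the $\Phi_j$ are polynomials and there are $O(\log K)$ states.

*2) Rewards for $m=1$:* Set $r(o_j,u,\nu)=u\,\Phi_j(\nu)$. All other running rewards and all terminal rewards are zero. Then $V_t(j^\pm)=0$.

*3) Rewards for $m=2$:* Set $r(j^\pm,u,\nu)=\mp\Phi_j(\nu)$, with all other rewards zero. Since $\ell_j(T)=0$, we have $V_t(j^\pm)=\pm\ell_j(t)$.

In both games, $Q_t(o_j,u)=u\,\ell_j(t)-V_t(o_j)$, and $Q$ does not depend on the action in any other state. Identity (3) becomes
$$
\Delta J(\pi)=p\int_0^Te^{-t}R(t)\,\mathrm dt\ge\frac p2\int_0^TR(t)\,\mathrm dt,
$$
which is (8).
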